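# Can Element-by-Element Preconditioning Be Much Worse than Diagonal Scaling?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Crout element-by-element preconditioner with Winget regularization is compared with diagonal scaling, for positive definite matrices assembled from positive semidefinite element matrices. If each element has at most three unknowns, its condition number is at most an absolute constant times that of diagonal scaling. In particular, this holds for scalar problems on linear triangles, with any mesh, coefficients and ordering. With four unknowns the assertion is false. For a lexicographic ordering in which elements and nodes run in opposite directions, the condition number grows exponentially in $1/h$ for a diffusion problem on linear tetrahedra. The same happens for the Laplace operator on a uniform mesh of sufficiently flat trilinear bricks. For $k$ unknowns per element, damping the off-diagonal entries restores the comparison, and the critical damping factor is $\frac{\pi^2}{4k}(1+O(1/k))$.

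**Keywords:** element-by-element preconditioners, diagonal scaling, ordering, conjugate gradient method.

## 1 Introduction

When a finite element matrix is kept in unassembled form, two preconditioners are immediately available. One is the diagonal $W$ of the matrix. The other is the element-by-element (EBE) preconditioner $B$ of Hughes, Levit and Winget [6, 11], a product of triangular factors of regularized element matrices. Axelsson and Larin [1] use $B$ in the coarse grid solver of their variable-step multilevel method. In [1, Section 6] they summarize the accepted view: the conjugate gradient method with $B$ needs $O(h^{-1})$ iterations, and $B$ is always preferable to $W$.

This view rests on computations [2, 6, 11] and on the analyses of Wathen [9] and of Lee and Wathen [7], which are the closest earlier work. For the elliptic problems treated there, $B$ gives a condition number of the same order as $W$. However, $B$ is a product of non-commuting matrices whose number grows with the mesh. We know of no estimate that is uniform in the mesh, the coefficients and the order of these factors, and of no example showing that such an estimate can fail.

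We ask whether $B$ can be worse than $W$ by an unbounded factor. The answer depends on the largest number $k$ of unknowns in an element. Throughout, the element matrices are positive semidefinite and their sum is positive definite.

1. For $k\le3$ it cannot (Theorem 1). Nothing is assumed about angles, valences, jumps, anisotropy or ordering. The constant is absolute, although the value obtained here is large.

2. For $k\ge4$ it can, by a factor exponential in $1/h$ (Theorem 4). This happens on uniform meshes in three dimensions, with coefficients of fixed contrast, when the cells are listed in decreasing and the nodes in increasing lexicographic order. For the matrix of a suitable implicit time step, diagonal scaling then needs $O(1)$ iterations. The EBE method needs at least $c/h$ iterations for some initial errors, even in exact arithmetic.

3. If the off-diagonal entries are multiplied by $\omega$ before the factorization, a uniform comparison holds for $\omega<\pi\sin\frac{\pi}{4k-2}$. This bound is asymptotically sharp as $k\to\infty$ (Theorem 3).

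Related effects are known for incomplete factorizations. Their dependence on the ordering was studied by Duff and Meurant [3], and Elman [4] found unstable triangular solves for convection-diffusion problems. Exponential growth of inverses of triangular Toeplitz matrices is also classical, see [8]. Our examples are symmetric positive definite, and the triangular solves are uniformly stable: it is the product of the factors that grows. The proof of Theorem 1 borrows the storage function argument for interconnected systems from control theory [10].

The paper is organized as follows. Section 2 defines the preconditioner. One element is studied in Section 3, and a sweep through all elements in Section 4. The comparison with diagonal scaling is proved in Section 5. Section 6 gives a criterion for exponential growth, which is applied to damping in Section 7 and to two boundary value problems in Section 8.

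## 2 The problem formulation

An *element* $e$ is a set of at most $k$ unknowns, also called nodes, together with a local ordering $<_e$ of them. Here $k\ge2$. The elements are numbered $e=1,\dots,m$. This numbering and the local orderings are arbitrary and need not be related. Let
$$A=\sum_{e=1}^m A^e$$
be positive definite, where $A^e$ is symmetric, positive semidefinite and zero outside the rows and columns of $e$. Put $W=\operatorname{diag}(A)$ and $W^e=\operatorname{diag}(A^e)$. For a scalar elliptic equation, $k=3$ for linear triangles, $k=4$ for linear tetrahedra and $k=8$ for trilinear bricks.

For $0<\omega\le1$ consider the regularized matrices and their Crout factorizations
$$\bar A^e=I+\omega W^{-1/2}(A^e-W^e)W^{-1/2}=L_eD_eL_e^T .$$
Here $D_e$ is diagonal, $L_e$ is unit lower triangular with respect to $<_e$, and both coincide with the identity outside $e$. The factorization exists because $A^f\le kW^f$, so that $W+A^e-W^e\ge A/k$. Define
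$$B_\omega=W^{1/2}LDL^TW^{1/2},\qquad L=L_1L_2\cdots L_m,\qquad D=D_1D_2\cdots D_m. \tag{2.1}$$
The usual EBE preconditioner is $B=B_1$, and $\omega<1$ gives a damped version. For a preconditioner $M$ we write
$$\kappa(M)=\lambda_{\max}(M^{-1}A)/\lambda_{\min}(M^{-1}A).$$

After a diagonal scaling we may assume in all proofs that $W=I$. The *weights* $w_{ie}=\omega A^e_{ii}$ then satisfy
$$w_{ie}\ge0,\qquad \sum_{e\ni i}w_{ie}=\omega . \tag{2.2}$$
We write $d_{ie}=(D_e)_{ii}$, so that $D_{ii}=\prod_{e\ni i}d_{ie}$. Norms without a subscript are Euclidean.

In Sections 3 and 4 we take $\omega<1$, so that all weights are less than one. The case $\omega=1$ will follow by continuity.

## 3 Properties of the element factors

In this Section one element is fixed. We number its nodes by $<_e$, restrict all matrices to it, and write $w_i,d_i$ for $w_{ie},d_{ie}$. With $\hat A^e=\omega A^e$ we have
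$$\bar A^e=\hat A^e+\operatorname{diag}(1-w_i).$$
Introduce the function
$$\gamma(w)=\max_{0\le q\le w}\frac{\sqrt q}{1-w+q}=
\begin{cases}\sqrt w,& 0\le w\le \frac12,\\[2pt] \dfrac1{2\sqrt{1-w}},&\frac12\le w<1.\end{cases}$$
Note that
$$\gamma(w)^2(1-w)\le w. \tag{3.1}$$

**Lemma 1.** *The following statements hold.*

*(a)* $1-w_i\le d_i\le1$.

*(b) There are numbers $0\le g_i\le\gamma(w_i)$ with $g_i^2d_i\le w_i$ such that, for $j>i$,*
$$|(L_e)_{ji}|\le\sqrt{w_j}\,g_i,\qquad |(L_e^{-1})_{ji}|\le\sqrt{w_j}\,\gamma(w_i).$$

*(c) If $\eta=(\hat A^ev,v)^{1/2}$, then $|(L_e^{-1}\hat A^ev)_j|\le\sqrt{w_j}\,\eta$ and $\|D_e^{-1/2}L_e^{-1}\hat A^ev\|\le\eta$.*

*(d)* $\sum_{j>i}(L_e^{-1})_{ji}^2/d_j\le w_i/(1-w_i)$.

**Proof.** Eliminate a set $S$ of nodes from $\bar A^e$. The Schur complement equals $\operatorname{diag}(1-w_i)_{i\notin S}+Z$. Here $Z$ is the Schur complement of the semidefinite matrix obtained from $\hat A^e$ by adding $1-w_l$ to the diagonal entries with $l\in S$. Hence $Z\ge0$ and $Z_{ii}\le w_i$. For distinct $i,j\notin S$ this gives
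$$\frac{|Z_{ji}|}{1-w_i+Z_{ii}}\le\sqrt{w_j}\,\frac{\sqrt{Z_{ii}}}{1-w_i+Z_{ii}}\le\sqrt{w_j}\,\gamma(w_i). \tag{3.2}$$

For $S=\{1,\dots,i-1\}$ we have $d_i=1-w_i+Z_{ii}$, which proves (a). The left-hand side of (3.2) is then $|(L_e)_{ji}|$. Take $g_i=\sqrt{Z_{ii}}/d_i$, for which $g_i^2d_i=Z_{ii}/d_i\le w_i$.

The first $j-1$ entries of row $j$ of $-L_e^{-1}$ solve the system whose matrix is the leading block of $\bar A^e$ of order $j-1$ and whose right-hand side is $(\bar A^e_{lj})_{l<j}$. Therefore, for $S=\{1,\dots,j-1\}\setminus\{i\}$, the left-hand side of (3.2) is $|(L_e^{-1})_{ji}|$. This proves (b).

Next,
$$L_e^{-1}\hat A^eL_e^{-T}=D_e-L_e^{-1}\operatorname{diag}(1-w_i)L_e^{-T}.$$
This matrix is at most $D_e$, and its $j$th diagonal entry is at most $d_j-(1-w_j)\le w_j$. Both parts of (c) follow by the Cauchy–Schwarz inequality.

Finally, the sum in (d) equals $((\bar A^e)^{-1})_{ii}-1/d_i$, which is at most $1/(1-w_i)-1$. ■

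## 4 A stability estimate for one sweep

### 4.1 Preliminaries

When $L$ or $L^{-1}$ is applied to a vector, each node of the current element sends a multiple of its value to the later nodes of that element. What a node has received may be sent on in subsequent elements. We need a bound for this feedback that does not depend on the length of the sweep.

Let $\prec$ be any total order of the elements. Let $u=(u_{ie})$ and $b=(b_{ie})$ be nonnegative families indexed by the pairs $i\in e$. Suppose that
$$s_{je}=\sum_{i<_ej}u_{ie},\qquad u_{ie}\le b_{ie}+\gamma(w_{ie})\sum_{f\prec e,\ f\ni i}\sqrt{w_{if}}\,s_{if}. \tag{4.1}$$
Thus $u$ measures what is sent and $s$ what is received. Put
$$\alpha_k=\pi\sin\frac{\pi}{4k-2}.$$

**Lemma 2.** *Let (2.2) and (4.1) hold with $\omega<1$. Then $\|s\|\le\Gamma\|b\|$ in each of the following cases:*

*(i) $\omega<\alpha_k$, with $\Gamma=\dfrac{\pi}{2(\alpha_k-\omega)}$;*

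*(ii) $k\le3$, with $\Gamma=73$.*

The proof occupies the rest of this Section. We first remove large weights. For each node $i$ there are $\tilde w_{ie}\ge0$ such that
$$\sum_e\tilde w_{ie}\le\omega,\qquad \gamma(w_{ie})^2w_{if}\le\tilde w_{ie}\tilde w_{if}\quad(e\ne f). \tag{4.2}$$
If all weights at $i$ are at most $\frac12$, take $\tilde w_{ie}=w_{ie}$. Otherwise exactly one of them, say $w$, exceeds $\frac12$. Replace it by $\frac12$ and multiply the others by $1/(2(1-w))>1$. The new sum is $1-\frac{1-\omega}{2(1-w)}\le\omega$. The second inequality in (4.2) follows from the formula for $\gamma$ and from $w\le1/(4(1-w))$.

Consequently,
$$u_{ie}\le b_{ie}+a_{ie},\qquad a_{ie}=\sqrt{\tilde w_{ie}}\sum_{f\prec e,\ f\ni i}\sqrt{\tilde w_{if}}\,s_{if}. \tag{4.3}$$

Fix a node $i$ and a number $\lambda\ge1$. Starting at $\tau=0$, lay out consecutive intervals $I_e$ of lengths $\mu_e=\lambda\tilde w_{ie}$, for $e\ni i$ in the order $\prec$. Let $X$ be the continuous function with $X(0)=0$ whose slope on each nondegenerate $I_e$ is $s_{ie}/\sqrt{\mu_e}$. It is nonnegative and nondecreasing. Its value $X_e$ at the left end of $I_e$ satisfies
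$$\sqrt{\mu_e}\,X_e=\lambda a_{ie}. \tag{4.4}$$

### 4.2 Elements of arbitrary size

Take $\lambda=1$. By (4.4) and Wirtinger's inequality on an interval of length at most $\omega$,
$$\sum_ea_{ie}^2\le\int X^2\le\Big(\frac{2\omega}\pi\Big)^2\int (X')^2\le\Big(\frac{2\omega}\pi\Big)^2\sum_es_{ie}^2 .$$
The triangular matrix of ones of order $k-1$ has norm $1/(2\sin\frac\pi{4k-2})=\pi/(2\alpha_k)$. Hence
$$\|s\|\le\frac{\pi}{2\alpha_k}\|u\|\le\frac\pi{2\alpha_k}\|b\|+\frac\omega{\alpha_k}\|s\|,$$
which proves (i).

### 4.3 Elements with three nodes

Since $\alpha_3=0.97\ldots$, the preceding argument just misses the undamped preconditioner. We now use the fact that the first node of an element only sends and the last one only receives.

Extend every element to three nodes by appending fictitious nodes with $w=\tilde w=u=b=0$. This can only increase $\|s\|$. For $\varphi\ge0$ define
$$F(\varphi)=\max\Big\{1,\ \frac{3\varphi^2+2\varphi+1}2,\ 3\varphi^2\Big\}.$$
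The three expressions are maximal on $[0,\frac13]$, $[\frac13,1]$ and $[1,\infty)$, respectively. Therefore
$$\int_0^\infty\frac{d\varphi}{F(\varphi)}=\frac23+\sqrt2\arctan\frac{\sqrt2}5\ge\frac23+\frac25\Big(1-\frac2{75}\Big)>\frac{21}{20}. \tag{4.5}$$

Take $\lambda=21/20$. By (4.5), the equation $\Phi'=-F(\Phi)$ has a finite positive solution on $[0,\lambda]$. For the function $X$ of Section 4.1 we have
$$(\Phi X^2)'=-F(\Phi)X^2+2\Phi XX'.$$
The three expressions in $F$ give, in turn,
$$(\Phi X^2)'+X^2\le0\quad\text{if }X'=0,$$
$$(\Phi X^2)'+\tfrac13(X'+X)^2\le (X')^2,$$
$$(\Phi X^2)'\le\tfrac13(X')^2 .$$
Indeed, in the second inequality the difference of the two sides is at least $\frac23\big(X'-\frac{3\Phi+1}2X\big)^2$. In the third it is at least $\frac13(X'-3\Phi X)^2$.

Integrate the $j$th inequality over $I_e$ when $i$ is the $j$th node of $e$. For $j=1$ this is permitted because $s_{ie}=0$. Sum over $e\ni i$. The terms $(\Phi X^2)'$ contribute a nonnegative total, since $X(0)=0$. Using $X\ge X_e$ on $I_e$ and (4.4), we obtain
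$$\sum\nolimits^{(1)}\lambda^2a_{ie}^2+\frac13\sum\nolimits^{(2)}(s_{ie}+\lambda a_{ie})^2\le\sum\nolimits^{(2)}s_{ie}^2+\frac13\sum\nolimits^{(3)}s_{ie}^2. \tag{4.6}$$
Here $\sum^{(j)}$ runs over the elements whose $j$th node is $i$. Elements with $\mu_e=0$ may be included, because $a_{ie}=0$ for them.

Let $u_j,a_j,b_j$ be the vectors, indexed by the elements, of the values at the $j$th node. For two such vectors put $|||x,y|||^2=\|x\|^2+\frac13\|y\|^2$. Summation of (4.6) over all nodes gives
$$|||\lambda a_1,\ u_1+\lambda a_2|||\le S,\qquad S:=|||u_1,\ u_1+u_2|||.$$
By (4.3), nonnegativity and the triangle inequality,
$$|||\lambda u_1,\ u_1+\lambda u_2|||\le S+\lambda\|b\|.$$
On the other hand, $(u_1,u_2)\ge0$ and $S^2\le2|||u_1,u_2|||^2$, so that
$$|||\lambda u_1,\ u_1+\lambda u_2|||^2\ge S^2+(\lambda^2-1)|||u_1,u_2|||^2\ge\frac{1+\lambda^2}2S^2\ge\Big(\frac{41}{40}\Big)^2S^2 .$$
Thus $S\le42\|b\|$ and $\|s\|\le\sqrt3\,S\le73\|b\|$. This proves (ii). ■

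## 5 Comparison with diagonal scaling

**Theorem 1.** *Let either $k\le3$ and $0<\omega\le1$, or $k\ge4$ and $0<\omega<\alpha_k$. Put $\Gamma=73$ in the first case and $\Gamma=\pi/(2(\alpha_k-\omega))$ in the second. Then, for every numbering of the elements and all local orderings,*
$$\frac{\omega}{4k(k+2)(1+\Gamma)^2}\,A\le B_\omega\le(1+\Gamma)^2\,W. \tag{5.1}$$
*Consequently,*
$$\kappa(B_\omega)\le4k(k+2)(1+\Gamma)^4\,\omega^{-1}\kappa(W). \tag{5.2}$$
*In particular, if $k\le3$, then $\kappa(B)\le C\kappa(W)$ with an absolute constant $C$.*

**Proof.** The matrix $B_\omega$ is continuous in $\omega\in(0,1]$, so we may assume $\omega<1$. Inequality (5.2) follows from (5.1) and $\lambda_{\max}(W^{-1}A)\ge1$.

*The upper bound.* Compute $LD^{1/2}z$ by applying $L_m,\dots,L_1$ successively to $D^{1/2}z$. Let $x_{ie}$ be the value at node $i$ just before $L_e$ is applied. Put $u_{ie}=g_{ie}|x_{ie}|$, with $g_{ie}$ from Lemma 1(b), and define $s$ as in (4.1).

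The factor $L_e$ changes the value at $j$ by at most $\sqrt{w_{je}}\,s_{je}$. Hence
$$|x_{ie}|\le\sqrt{D_{ii}}\,|z_i|+\sum_{f>e}\sqrt{w_{if}}\,s_{if}.$$
Since $g_{ie}^2D_{ii}\le g_{ie}^2d_{ie}\le w_{ie}$, condition (4.1) holds for the decreasing order of the elements, with $b_{ie}=\sqrt{w_{ie}}\,|z_i|$. Lemma 2 gives $\|s\|\le\Gamma\|z\|$.

The final value at $i$ has modulus at most $|z_i|+(\sum_es_{ie}^2)^{1/2}$. Thus $\|LD^{1/2}\|\le1+\Gamma$, as required.

*The lower bound.* The pivots may be arbitrarily small, so a bound for $\|L^{-1}\|$ would not suffice. Fix a vector $v$ and put
$$\eta_e=(\hat A^ev,v)^{1/2},\qquad H=\sum_e\eta_e^2=\omega(Av,v).$$
Let $x^0=\omega Av$ and $x^e=L_e^{-1}x^{e-1}$. Define
$$\xi^e=x^{e-1}-\hat A^ev,\qquad y^e=L_e^{-1}\hat A^ev+(L_e^{-1}-I)\xi^e. \tag{5.3}$$
The vector $y^e$ is supported in $e$, and $x^e-x^{e-1}=y^e-\hat A^ev$. Therefore
$$\xi^e=\sum_{f<e}y^f+\sum_{f>e}\hat A^fv,\qquad x^m=\sum_ey^e .$$

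Put $u_{ie}=\gamma(w_{ie})|\xi_i^e|$ and define $s$ as before. By Lemma 1(b,c),
$$|y_i^e|\le\sqrt{w_{ie}}\,(\eta_e+s_{ie}). \tag{5.4}$$
Also $|(\hat A^fv)_i|\le\sqrt{w_{if}}\,\eta_f$, and hence
$$|\xi_i^e|\le\sum_{f\ne e}\sqrt{w_{if}}\,\eta_f+\sum_{f<e}\sqrt{w_{if}}\,s_{if}. \tag{5.5}$$
So (4.1) holds for the increasing order, with $b_{ie}=\gamma(w_{ie})\sum_{f\ne e}\sqrt{w_{if}}\,\eta_f$. By (2.2) and (3.1), $b_{ie}^2\le w_{ie}\sum_{f\ni i}\eta_f^2$, so that $\|b\|^2\le kH$.

Set $E_i=\sum_{e\ni i}(\eta_e+s_{ie})^2$. Lemma 2 yields
$$\sum_iE_i\le k(1+\Gamma)^2H. \tag{5.6}$$
By (5.5), $|\xi_i^e|^2\le(1-w_{ie})E_i$. Apply Lemma 1(c,d) to (5.3), noting that $L_e^{-1}-I$ has at most $k-1$ nonzero columns. This gives
$$\|D_e^{-1/2}y^e\|^2\le k\Big(\eta_e^2+\sum_{i\in e}w_{ie}E_i\Big). \tag{5.7}$$

It remains to divide by $D_{ii}$. Suppose first that all weights at $i$ are at most $\frac12$. Then
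$$D_{ii}\ge\prod_e(1-w_{ie})\ge\prod_e4^{-w_{ie}}\ge\tfrac14,$$
and (5.4) gives $(x_i^m)^2/D_{ii}\le4E_i$.

Suppose instead that $w_{ie}>\frac12$ for some $e$. The other weights sum to less than $\frac12$, so $D_{ii}\ge d_{ie}/2$. By (5.4) and Lemma 1(a),
$$(x_i^m)^2\le2(y_i^e)^2+2(1-w_{ie})E_i\le2(y_i^e)^2+2d_{ie}E_i .$$
In this case $(x_i^m)^2/D_{ii}\le4(y_i^e)^2/d_{ie}+4E_i$.

Summing over $i$ and using (5.6) and (5.7), we find
$$\omega^2(B_\omega^{-1}Av,Av)=\|D^{-1/2}x^m\|^2\le4kH+4(k+1)\sum_iE_i\le4k(k+2)(1+\Gamma)^2\,\omega(Av,v).$$
As $v$ is arbitrary, this is the lower bound in (5.1). ■

**Remark 1.** Theorem 1 covers the coarse grid matrices of [1], which come from linear triangles. Any bound for $\kappa(W)$ therefore carries over to the coarse grid solver, up to an absolute factor, however the mesh generator has numbered the elements and their vertices. We have not tried to optimize this factor.

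## 6 Exponential growth on periodic meshes

Order $\mathbb Z^d$ lexicographically, with the last coordinate most significant. Fix points $c_1<\dots<c_P$ of $\mathbb Z^d$ and a finite ordered list of elements contained in $\{c_1,\dots,c_P\}$, with their matrices. The translate of this list by $c\in\mathbb Z^d$ is called the *cell* $c$.

We assemble all cells and delete the nodes outside $Q_N=\{1,\dots,N\}^d$, which corresponds to Dirichlet conditions. The resulting matrix $A$ is assumed to be positive definite for all $N$. Its diagonal is constant, and we again take $W=I$. We use the following ordering.

**(O)** *The cells are listed in decreasing order. Within a cell the elements keep their given order. Within an element the nodes are in increasing order.*

Let $\Lambda$ be the product of the factors $L_e$ of one complete cell. It is a unit lower triangular matrix of order $P$. Define Laurent polynomials in $z=(z_1,\dots,z_d)$ by
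$$q_0=1,\qquad q_j=q_{j-1}-\sum_{i=1}^{j-1}\Lambda_{ji}\,z^{c_j-c_i}q_i\quad(1\le j\le P),\qquad p=q_P . \tag{6.1}$$

**Theorem 2.** *Let $0<\omega\le1$, let the ordering be (O), and suppose that $p(\zeta)<0$ for some $\zeta\in\{-1,1\}^d$. Then there is $c>0$ such that, for all large $N$:*

*(a) $\kappa(B_\omega)\ge e^{cN}$;*

*(b) for some initial error, the conjugate gradient method preconditioned by $B_\omega$ needs, in exact arithmetic, at least $cN$ iterations to halve the $A$-norm of the error.*

**Proof.** Below, $c$ and $C$ denote positive constants independent of $N$.

*The structure of $G=L^{-1}$.* When $G$ is applied, the node $n$ is visited by the cells $n-c_1,\dots,n-c_P$, in this order. Let $x_j(n)$ be its value after the $j$th visit. Away from the boundary,
$$x_j(n)+\sum_{i=1}^{j-1}\Lambda_{ji}\,x_i(n-c_j+c_i)=x_{j-1}(n).$$
Near the boundary the same relation holds with one of finitely many other matrices in place of $\Lambda$.

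This recursion has only $P$ stages. Hence $G$ has bounded entries and couples only nodes at a bounded distance. Outside a boundary layer of bounded width, its rows are those of the convolution that maps $z^{-n}$ to $p(z)z^{-n}$. Moreover, $G$ is unit lower triangular, so $\det G=1$. The entries of $D$ lie in $[c,1]$ and are constant outside the boundary layer.

*The mean of $\log|p|$.* Let $\mathfrak m(p)$ be the mean of $\log|p|$ over the unit torus, that is, the logarithmic Mahler measure [5]. We claim that $\mathfrak m(p)>0$.

By (6.1), $p-1$ contains only monomials with lexicographically positive exponents. Put $p_d=p$ and $p_{\nu-1}=p_\nu|_{z_\nu=0}$. Then $p_\nu$ is an ordinary polynomial in $z_\nu$, and $p_0=1$. By Jensen's formula, $\mathfrak m(p_\nu)-\mathfrak m(p_{\nu-1})$ is the mean, over $|z_1|=\dots=|z_{\nu-1}|=1$, of the sum of $\log(1/|z_\nu|)$ over the roots $z_\nu$ in the open unit disc. All these differences are therefore nonnegative.

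Take the least $\nu$ with $p_\nu(\zeta_1,\dots,\zeta_\nu)<0$. The real polynomial $t\mapsto p_\nu(\zeta_1,\dots,\zeta_{\nu-1},t\zeta_\nu)$ is nonnegative at $0$ and negative at $1$, so it has a root in $[0,1)$. By Rouché's theorem, a root of modulus bounded away from one persists for $(z_1,\dots,z_{\nu-1})$ near $(\zeta_1,\dots,\zeta_{\nu-1})$. Thus the $\nu$th difference is positive, and the claim follows.

*Proof of (a).* For $\theta\in[0,2\pi)^d$ let $G_\theta$ be the same convolution, acting on the functions that are multiplied by $e^{-\mathrm i\theta_\nu}$ under a shift by $N$ in direction $\nu$. As a matrix on $Q_N$ it is normal. Its eigenvalues are the values $p(z)$ with $z_\nu^N=e^{\mathrm i\theta_\nu}$ for all $\nu$.

The mean of $\log|\det G_\theta|$ over $\theta$ is $N^d\mathfrak m(p)$. Choose $\theta$ for which this mean is reached or exceeded. The matrix $G_\theta-G$ has norm at most $C$ and rank at most $CN^{d-1}$. Since $\det G=1$,
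$$e^{N^d\mathfrak m(p)}\le|\det(I+L(G_\theta-G))|\le(1+C\|L\|)^{CN^{d-1}} .$$
Hence $\|L\|\ge e^{cN}$ for large $N$. As $\|A\|\le k$ and $D\ge cI$, it follows that
$$\lambda_0:=\lambda_{\min}(B_\omega^{-1}A)\le e^{-cN}. \tag{6.2}$$
At the first node of $Q_N$ we have $(B_\omega)_{11}=D_{11}\le1=A_{11}$. Thus $\lambda_{\max}(B_\omega^{-1}A)\ge1$, and (a) follows.

*Proof of (b).* Let $T=B_\omega^{-1}A=G^TD^{-1}GA$. Away from the boundary $T$ is a convolution with symbol
$$t(\theta)=\mathrm{const}\cdot a(\theta)\,|p(e^{\mathrm i\theta})|^2,$$
where $a\ge0$, $a\not\equiv0$, is the symbol of $A$. The function $t$ is not constant. Otherwise $p$ would be invertible among Laurent polynomials, hence a monomial, hence equal to $1$.

Let $v_0$ be an eigenvector for $\lambda_0$ with $\|v_0\|_A=1$. Let $y$ be the coordinate vector of a central node of $Q_N$, so that $\|y\|_A=1$. Choose the sign of $v_0$ so that $(Av_0,y)\ge0$. The initial error $\varepsilon_0=v_0+y/4$ satisfies $\|\varepsilon_0\|_A\le5/4$.

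After $r\ge1$ iterations the error is $R(T)\varepsilon_0$, where $\deg R\le r$ and $R(0)=1$. Since $T$ is self-adjoint in the $A$-inner product,
$$\|R(T)\varepsilon_0\|_A^2\ge R(\lambda_0)^2+\tfrac1{16}\|R(T)y\|_A^2 .$$
If the error has been halved, then $|R(\lambda_0)|\le5/8$ and $\|R(T)y\|_A\le5/2$.

We may assume that $r/N$ is below a small constant, since otherwise there is nothing to prove. Then the supports of $y,Ty,\dots,T^ry$ stay away from the boundary layer, and
$$\|R(T)y\|_A^2=(2\pi)^{-d}\int a(\theta)R(t(\theta))^2\,d\theta\ge c\int_JR(x)^2\,dx .$$
Here $J$ is a fixed nondegenerate interval, obtained by a change of variables near a point where $a>0$ and $\nabla t\ne0$. Expansion in the Legendre polynomials of $J$ gives $\max_{[0,1]}|R'|\le C^r\|R\|_{L^2(J)}$. Together with (6.2) this yields
$$\tfrac38\le|R(0)-R(\lambda_0)|\le e^{-cN}C^r ,$$
and (b) follows. ■

## 7 The critical damping

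Call $\omega\in(0,1]$ *admissible for $k$* if $\kappa(B_\omega)/\kappa(W)$ is bounded over all matrices and orderings of Section 2 with at most $k$ nodes per element. By Theorem 1, every $\omega$ is admissible for $k\le3$. Put
$$\ell=4\sin^2\frac\pi{4k-2},\qquad \beta_k=\frac{k\ell}{1-(k-2)\ell}.$$

**Theorem 3.** *Let $k\ge4$. Every $\omega\in(0,\alpha_k)$ is admissible, and no $\omega$ with $\beta_k<\omega\le1$ is admissible. Both $\alpha_k$ and $\beta_k$ equal $\frac{\pi^2}{4k}(1+O(1/k))$.*

**Proof.** The first assertion is part of Theorem 1, and the asymptotic formulas are immediate.

Let $\omega>\beta_k$, and choose $\rho$ with $\beta_k<k\rho<\omega$. Let $\mathbf J$ denote a square matrix of ones. In the Crout factor of $(1-\rho)I+\rho\mathbf J$, all subdiagonal entries of column $i$ equal
$$l_i=\frac\rho{1+(i-1)\rho},$$
whatever the order of the matrix. By the choice of $\rho$, we have $l_i>\ell$ for $i\le k-1$. With these entries and $z=1$, recursion (6.1) becomes
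$$q_0=q_1=1,\qquad q_{j+1}-2q_j+q_{j-1}=-l_jq_j .$$

The sequence $y_j=\cos\frac{(2j-1)\pi}{4k-2}$ satisfies the same difference equation with $\ell$ in place of $l_j$. Also $y_0=y_1$, $y_k=0$, and $y_j>0$ for $0\le j<k$. Summation by parts gives
$$y_{k-1}q_k=-\sum_{j=1}^{k-1}(l_j-\ell)\,y_jq_j .$$
Since $q_1=1$, the numbers $q_1,\dots,q_k$ cannot all be nonnegative. Choose $P\le k$ with $q_P<0$.

Take $d=1$ and $c_j=j$ for $1\le j\le P$. Let a cell consist of one element with $P$ nodes and matrix $(\rho/\omega)\mathbf J$, and one element with a single node and matrix $1-P\rho/\omega>0$. Then $W=I$ and $(1-P\rho/\omega)I\le A\le kI$, so $\kappa(W)$ is bounded in $N$. On the other hand $p(1)=q_P<0$, and Theorem 2 gives $\kappa(B_\omega)\ge e^{cN}$. ■

## 8 Test problems

We return to the undamped preconditioner $B$ and verify the hypothesis of Theorem 2 for two boundary value problems. Both have Dirichlet conditions and a mesh of $(N+1)^3$ congruent cells, with $h=1/(N+1)$. The ordering is (O), and the corners $c_1,\dots,c_8$ of a cell are
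$$000,\ 100,\ 010,\ 110,\ 001,\ 101,\ 011,\ 111 .$$
The parameters $\delta>0$ and $\sigma\ge0$ are independent of $h$. The case $\sigma=0$ is a stationary problem. The case $\sigma>0$ is an implicit Euler step for the corresponding heat equation, with a time step proportional to $h^2$.

**Problem 1.** Consider
$$-\nabla\cdot(a\nabla u)+\sigma h^{-2}u=f$$
in the unit cube, discretized by linear elements. Each cell is divided into the six tetrahedra around the diagonal from $000$ to $111$, listed in any fixed order. In the tetrahedron $000,100,110,111$ of each cell let $a=\delta I+bb^T$, with $b=(1,0,1)^T$. In the other five let $a=\delta I$.

At $\delta=\sigma=0$, five of the regularized matrices equal the identity. The sixth is $\frac34I+\frac14vv^T$, with $v=(1,-1,1,-1)^T$. For $\zeta=(-1,-1,-1)$ the factors $\zeta^{c_j-c_i}$ remove the signs, and the multipliers in its three columns become $\frac14,\frac15,\frac16$. At the other four corners, (6.1) gives $q_j=q_{j-1}$. Hence
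$$q_1=1,\qquad q_2=\frac34,\qquad q_4=\frac34-\frac14-\frac3{20}=\frac7{20},$$
$$p(\zeta)=\frac7{20}-\frac14-\frac3{20}-\frac7{120}=-\frac{13}{120}<0 .$$

**Problem 2.** Consider
$$-\Delta u+\sigma(\delta h)^{-2}u=f$$
in $(0,\delta)\times(0,1)^2$, discretized by trilinear elements on bricks of size $\delta h\times h\times h$.

After division by $h/\delta$, the element matrix tends, as $\delta,\sigma\to0$, to that of the form $\int u_{x_1}v_{x_1}$ on the unit cube. Take $\zeta=(-1,1,1)$. In the limit, the numbers $\Lambda_{ji}\zeta^{c_j-c_i}$ are the Crout multipliers of
$$7I+\frac14\begin{bmatrix}4&2&2&1\\2&4&1&2\\2&1&4&2\\1&2&2&4\end{bmatrix}\otimes\begin{bmatrix}1&1\\1&1\end{bmatrix}.$$

They are conveniently computed in pairs. Suppose the current matrix is $7I+Z\otimes\mathbf J$, and let $g$ be the first column of $Z$. The next two columns of multipliers have the entries $g_l/(7+g_1)$ and $g_l/(7+2g_1)$ in the remaining rows of the $l$th pair. Then $Z$ is replaced by the trailing block of $Z-2gg^T/(7+2g_1)$. The results are given in the Table.

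**Table.** The exact multipliers $\Lambda_{ji}\zeta^{c_j-c_i}$ for Problem 2 at $\delta=\sigma=0$, and the values $q_j(\zeta)$ rounded to four decimals.

| $j$ | $i=1$ | 2 | 3 | 4 | 5 | 6 | 7 | $q_j(\zeta)$ |
|---|---|---|---|---|---|---|---|---|
| 1 | | | | | | | | 1.0000 |
| 2 | 1/8 | | | | | | | 0.8750 |
| 3 | 1/16 | 1/18 | | | | | | 0.7639 |
| 4 | 1/16 | 1/18 | 17/143 | | | | | 0.5620 |
| 5 | 1/16 | 1/18 | 7/286 | 7/320 | | | | 0.4199 |
| 6 | 1/16 | 1/18 | 7/286 | 7/320 | 599/5079 | | | 0.2282 |
| 7 | 1/32 | 1/36 | 17/286 | 17/320 | 289/5079 | 17/334 | | 0.0619 |
| 8 | 1/32 | 1/36 | 17/286 | 17/320 | 289/5079 | 17/334 | 1189/10541 | −0.1114 |

Thus $p(\zeta)<-\frac1{10}$ in this problem as well.

In both problems the regularized matrices of a complete cell are independent of $h$. They depend continuously on $(\delta,\sigma)$ and are positive definite at $(0,0)$. Therefore $p(\zeta)<0$ for all sufficiently small $\delta$ and $\sigma$, and Theorem 2 applies.

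For diagonal scaling, the standard finite element estimate gives $\kappa(W)=O(h^{-2})$. If $\sigma>0$, the mass term makes each element matrix at least a fixed multiple of its diagonal, so that $\kappa(W)=O(1)$. We have proved the following result.

**Theorem 4.** *There is $\delta_0>0$ with the following property. Fix $0<\delta\le\delta_0$ and $0\le\sigma\le\delta_0$, and consider Problem 1 or Problem 2 with the ordering (O). Then there is $c>0$ such that, for all sufficiently small $h$,*
$$\kappa(B)\ge e^{c/h},\qquad\text{whereas}\qquad\kappa(W)=O(h^{-2}).$$
*If $\sigma>0$, the diagonally scaled conjugate gradient method reduces the $A$-norm of every error by any fixed factor in $O(1)$ iterations. With the preconditioner $B$, at least $c/h$ iterations are needed to halve it for some initial errors.*

Since Problem 1 has four nodes per element, Theorems 1 and 4 answer our question. *The ratio $\kappa(B)/\kappa(W)$ is bounded over all assemblies and orderings with at most $k$ unknowns per element if and only if $k\le3$.*

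**Remark 2.** The growth in Theorem 4 is caused by the ordering. Divide the elements of either problem into a fixed number of classes of pairwise disjoint elements, and list them class by class. Then $L$ is a product of a fixed number of block-diagonal matrices with uniformly bounded blocks and inverses. The entries of $D$ remain in a fixed interval $[c,1]$. Hence $B$ is spectrally equivalent to $W$. Renumbering the elements of one and the same matrix can therefore change $\kappa(B)$ from $O(h^{-2})$ to at least $e^{c/h}$.

**Remark 3.** For $\sigma=0$ we have separated only the condition numbers. The lower bound $c/h$ for the number of iterations still holds, but it has the same order as the usual upper bound for diagonal scaling. We also make no claim about Problems 1 and 2 when cells and nodes are numbered in the same direction.
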